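# How Wrong Is a Causal Model?

Claude

*Autonomous unpublished manuscript*

## Optimal Tolerant Testing under All Interventions, and a Sharp Tolerance Threshold

**Abstract.** A causal model is useful for planning if it is approximately right under every intervention. Acharya, Bhattacharyya, Daskalakis and Kandasamy (2018) showed how to test whether a causal Bayesian network is exactly right. They asked for a *tolerant* tester, which separates worst-case interventional error at most $\varepsilon_1$ from error at least $\varepsilon_2$. We answer this question for known graphs on $n$ variables with bounded in-degree and bounded confounded components. We show that (1) $O(n/(\varepsilon_2-\varepsilon_1)^2)$ samples from $O(\log n)$ interventions suffice, and this sample size is optimal up to constants when the tolerances are close; (2) the worst-case error is within a constant factor of the error under a random intervention, which gives linear-time testers when $\varepsilon_2/\varepsilon_1$ is large, whereas small ratios are NP-hard; and (3) the sample complexity has a sharp threshold in this ratio. For testing an unconfounded network with alphabet size $K$ and in-degree $d$ against the uniform model at small tolerances, the complexity is $\Theta(\sqrt n/\varepsilon_2^2)$ above the ratio $K^{d/2}$ and $\widetilde\Theta(n/\varepsilon_2^2)$ below it.

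## 1 Introduction

A causal Bayesian network specifies one distribution for each joint intervention on its variables (Pearl, 2009). Let $\Delta$ be the largest total variation distance between a model and the true system over these interventions. For any utility in $[0,1]$, planning with the model loses at most $2\Delta$. Acharya et al. (2018) test $\Delta=0$ against $\Delta\ge\varepsilon$. Such a test may reject a model whose error is negligible, and they list the tolerant version, with one or two unknown models, as an open problem. There are three obstacles.

First, a tolerant tester must estimate a maximum over exponentially many distances. Write $\gamma=\varepsilon_2-\varepsilon_1$. Applying the learner of Acharya et al. (2018) and then comparing the models takes $\widetilde O(n^2/\gamma^4)$ samples. Bhattacharyya et al. (2020) estimate distances through learning for Bayesian networks and for a fixed single-variable intervention, but they do not treat the maximum. The available lower bound is $\Omega(n/\log n)$, from product distributions (Canonne et al., 2017). For unstructured distributions, estimating a distance is cheaper than learning by a logarithmic factor (Valiant and Valiant, 2011), so one might expect the same saving here.

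Second, total variation does not add up across variables. Approximating it multiplicatively is already delicate for product distributions (Feng et al., 2023; Kontorovich, 2025), and is NP-hard for Bayesian networks (Bhattacharyya et al., 2023). Non-tolerant testers pass through the Hellinger distance, which can be as large as the square root of total variation.

Third, the cost depends on the tolerances. For unstructured distributions it changes gradually with $\varepsilon_1$ and $\varepsilon_2$, up to logarithmic factors (Canonne et al., 2022). We know of no corresponding analysis under interventions.

Our contributions take these obstacles in order.

**1. The Optimal Rate.** We give a tester with $O(n/\gamma^2)$ samples and no positivity assumption (Theorem 1). We prove a matching lower bound, which holds even with adaptive interventions (Corollary 3.1). Thus there is no logarithmic saving over learning.

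**2. From Random to Worst-Case Interventions.** We give a local formula for $\Delta$ that is accurate up to a constant factor (Theorem 2). It yields linear-time testers for large ratios $\varepsilon_2/\varepsilon_1$ (Corollary 2.1). Some restriction on the ratio is necessary for polynomial time (Theorem 4).

**3. A Sharp Tolerance Threshold.** Against the uniform model, the dependence on $n$ jumps from $\sqrt n$ to at least $n/\log n$ exactly when the ratio falls below $K^{d/2}$ (Theorem 3).

## 2 Tolerant Testing under General Interventions

**Data.** The variables $X_1,\dots,X_n$ take values in $[K]$, where $K\ge2$. Node $i$ has parents $\mathrm{pa}(i)\subseteq[i-1]$, with $|\mathrm{pa}(i)|\le d$. The nodes are partitioned into *blocks* of size at most $\ell$. A causal model sets
$$X_i=f_i(X_{\mathrm{pa}(i)},U_B),\qquad i\in B,$$
where the latent variables $U_B$ are independent across blocks. This includes every semi-Markovian network whose confounded components are the blocks. The case $\ell=1$ has no confounding. The graph and the blocks are known.

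An intervention is a vector $a\in([K]\cup\{*\})^n$. Node $i$ is *free* if $a_i=*$, and is otherwise *clamped* to $a_i$. We write $P_a$ for the law of $X$ under model $P$ and intervention $a$. One sample is one draw from $P_a$, for an $a$ that the tester may choose adaptively.

**Objective.** For two models on the same graph and blocks, define
$$\Delta(P,Q)=\max_a \mathrm{TV}(P_a,Q_a).$$
A tolerant tester accepts if $\Delta\le\varepsilon_1$ and rejects if $\Delta\ge\varepsilon_2$, each with probability at least $2/3$. In the one-sample problem $Q$ is known, and in the two-sample problem both models are unknown. Constants may depend on $K,d,\ell$. "Linear time" means a number of arithmetic operations linear in the size of the data.

**Approach.** We describe a model by $O(n)$ local probabilities and estimate them with one fixed design. Theorem 1 controls the resulting error under all interventions, and Theorem 2 expresses $\Delta$ through the same probabilities. Theorems 3 and 4 give the statistical and computational limits. All proofs are in Appendix A.

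> **Algorithm 1: Tolerant testing with sample budget $N$.**
>
> *Design*
> 1. Choose $t_0=O(\log n)$ interventions that each cell's count covers: every cell, as defined below, is opened by at least $\kappa t_0/2$ of them.
> 2. Sample each unknown model $\lceil N/t_0\rceil$ times under each of these interventions.
>
> *Estimation*
>
> 3. For each context $s$ at node $i$, let $N_s$ count the samples that open and visit $s$. Let $N_{s,y}$ count those among them with $X_i=y$.
> 4. Let $\hat P$ have kernels $\hat p_s(y)=(N_{s,y}+1)/(N_s+K)$. Form $\hat Q$ in the same way, or take $\hat Q=Q$ if $Q$ is known.
>
> *Decision*
>
> 5. Accept if and only if $\Delta(\hat P,\hat Q)\le(\varepsilon_1+\varepsilon_2)/2$.

### Step 1. Local Estimation

For $i$ in block $B$, let $B_i=B\cap[i]$ and $D_i=B_i\cup\mathrm{pa}(B_i)$. Then $D_i\subseteq[i]$ and $|D_i|\le r:=\ell(d+1)$.

**1. Cells and contexts.** A *cell* is a triple $c=(i,F,x)$ with $i\in F\subseteq B_i$ and $x\in[K]^{D_i}$. Its *context* is $s=(i,F,x_{D_i\setminus\{i\}})$, and we also write $c=(s,x_i)$. Each block has at most $\Lambda=\ell2^\ell K^r$ cells.

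**2. Local models.** A *local model* assigns a distribution $p_s$ on $[K]$ to each context. Under $a$, it generates the nodes in order. A free node $i$ is drawn from $p_s$, where $s$ consists of $i$, the free nodes of $B_i$, and $X_{D_i\setminus\{i\}}$. We then say that $s$ is *visited*. Every causal model is a local model (Lemma 5), and $\Delta$ satisfies the triangle inequality on local models.

Write $p(c)=p_s(y)$ for $c=(s,y)$. For $c=(i,F,x)$ and $j\in F$, let $c|j=(j,F\cap[j],x_{D_j})$. Define
$$P(c)=\prod_{j\in F}p(c|j),\qquad P(s)=\sum_yP(s,y).$$
In particular, $P(s,y)=P(s)p_s(y)$.

**3. Opening a cell.** An intervention *opens* $(i,F,x)$, and its context, if it leaves $F$ free and clamps $D_i\setminus F$ according to $x$. Let $\nu$ be the uniform law on interventions. It opens each cell with probability at least $\kappa=(K+1)^{-r}$. By Chernoff's bound, $\lceil 8\kappa^{-1}\log(100\Lambda n)\rceil$ draws from $\nu$ satisfy line 1 with probability at least $0.99$, and the condition can be checked. This is a balanced version of the covering designs of Acharya et al. (2018).

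**Theorem 1 (Testing at any tolerance).** *Algorithm 1 satisfies*
$$\mathbb E\,\Delta(P,\hat P)^2\le\frac{\Lambda n}{\kappa N}.$$
*Hence, for all $0\le\varepsilon_1<\varepsilon_2\le1$, both testing problems can be solved with $O(n/\gamma^2)$ samples in total, from $O(\log n)$ non-adaptive interventions.*

No positivity is needed, because a context that is rare when opened is rare under every intervention. However, evaluating line 5 directly takes exponential time.

### Steps 2–3. Efficient Testing and the Tolerance Threshold

Put $\delta_c=Q(c)-P(c)$ and define
$$\phi_t(\alpha,\delta)=\min\Big\{\frac{|\delta|}{t},\frac{\delta^2}{t^2\alpha}\Big\},\qquad \Phi(t)=\sum_c\phi_t(P(c),\delta_c),$$
with $\phi_t(0,\delta)=|\delta|/t$. If $\delta\neq0$, then $\Phi$ decreases continuously from $\infty$ to $0$, and we let $\tau$ solve $\Phi(\tau)=1$. Otherwise we set $\tau=0$. Functionals that mix $\ell_1$ and $\ell_2$ in this way are familiar from moment inequalities and identity testing (Latała, 1997; Blais et al., 2019).

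**Theorem 2 (Random and worst-case interventions).** *There is $C_0=C_0(K,d,\ell)\ge1$ such that any two local models satisfy*
$$C_0^{-1}\min\{1,\tau\}\le\mathbb E_{a\sim\nu}\mathrm{TV}(P_a,Q_a)\le\Delta(P,Q)\le C_0\min\{1,\tau\}.$$

A change of measure from $\nu$ to the worst intervention would cost $(K+1)^n$. The theorem replaces this factor by a constant.

**Corollary 2.1 (Linear-time testers).** *Let $\rho_0=8C_0^2$. Both problems have linear-time testers with $O(\log n)$ non-adaptive interventions in the following cases.*

1. *If $\varepsilon_2\ge\rho_0\varepsilon_1$, then $O(n/\varepsilon_2^2)$ samples suffice.*
2. *If one of the models gives every cell probability at least $\alpha$, and $\varepsilon_2\ge\rho_0\varepsilon_1/\sqrt\alpha$, then $O(\sqrt n/(\alpha\varepsilon_2^2))$ samples suffice.*

**The threshold.** We now determine how large the ratio must be for the $\sqrt n$ rate. Let $Q$ be the *uniform model*, whose free nodes are independent and uniform. Let $N^*$ be the one-sample complexity at $\varepsilon_2=\varepsilon$ and $\varepsilon_1=\varepsilon/\rho$, in the worst case over unconfounded graphs of in-degree at most $d$.

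**Theorem 3 (Sharp tolerance threshold).** *Fix $K\ge2$, $d\ge1$ and $\rho>1$. There are $\varepsilon_0>0$ and $n_0$ such that the following hold for $\varepsilon\le\varepsilon_0$ and $n\ge n_0$, with constants depending on $K,d,\rho$.*

1. ***Above the threshold.*** *If $\rho>K^{d/2}$, then $N^*=\Theta(\sqrt n/\varepsilon^2)$. A linear-time tester with $O(\log n)$ non-adaptive interventions attains this rate.*
2. ***Below the threshold.*** *If $\rho<K^{d/2}$, then $n/(\varepsilon^2\log n)\lesssim N^*\lesssim n/\varepsilon^2$.*
3. ***No logarithmic saving.*** *If $\rho<K^{(d-1)/2}$, then $N^*=\Theta(n/\varepsilon^2)$.*

The constant has a simple source. With $\sqrt n/\varepsilon^2$ samples one can estimate the total squared error of the mechanisms. An intervention can select the worst of the $K^d$ parent configurations of a node, and it is costly to tell whether the error is spread over these configurations or concentrated on one.

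**Corollary 3.1 (Optimality of Theorem 1).** *Let $K,d\ge2$ and $\ell\ge1$, and fix $1<\rho<K^{(d-1)/2}$. For example, $\rho=4/3$ is always allowed. Suppose $\varepsilon_2\le\min\{\rho\varepsilon_1,1/2\}$, $\gamma$ is below a constant, and $n$ is above a constant. Then both problems have worst-case sample complexity $\Theta(n/\gamma^2)$.*

**Computation.** Finally, the ratio in Corollary 2.1 must grow exponentially with $d$.

**Theorem 4 (Hardness at small ratios).** *Let $K=2$, $d\ge3$ and $1<\rho^2<\max\{2,2^d/(2d)\}$. Fix a sufficiently small $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the problem of Theorem 3, with the graph as input, has no polynomial-time tester.*

## 3 Conclusion

Tolerant testing of causal Bayesian networks takes $\Theta(n/\gamma^2)$ samples when the tolerances are close, and it can be done in linear time when their ratio is large. Against the uniform model, the $\sqrt n$ regime begins exactly at the ratio $K^{d/2}$. We leave a logarithmic gap for $K^{(d-1)/2}\le\rho<K^{d/2}$. We also do not determine the behavior at the threshold itself, or the optimal rate at large ratios for arbitrary reference models.

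---

# Supplementary Material

## A Proofs

### A.1 Setup

Throughout, $G$ is an independent standard Gaussian and $C$ denotes a constant depending only on $K,d,\ell$. Part (i) of the first lemma is a form of the factorization of Tian and Pearl (2002).

**Lemma 5.**

*(i) Every causal model is a local model.*

*(ii) In a local model, $P_a(s\text{ is visited})\le P(s)$ for all $a$ and $s$.*

*(iii) For a cell $c=(i,F,x)$ opened by $a$, the indicator $Y_c=\mathbf 1\{X_{D_i}=x\}$ has mean $P(c)$ under $P_a$. The families of such indicators from different blocks are independent.*

*Proof.* (i) Fix $a$, a free node $i\in B$, and a possible value $x_{<i}$. The event $X_{<i}=x_{<i}$ is the intersection, over blocks $B'$, of the independent events
$$\{f_j(x_{\mathrm{pa}(j)},U_{B'})=x_j\text{ for all free }j\in B',\ j<i\}.$$
So the conditional law of $U_B$ is its law given the event for $B$. That event and the map $f_i(x_{\mathrm{pa}(i)},\cdot)$ are determined by the context. If the event is null, the kernel may be chosen arbitrarily.

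(ii) Let $s$ be the context of $c=(i,F,x)$. Sum the product formula for the law of $X_{<i}$ over the values that visit $s$. The factors for $j\in F\setminus\{i\}$ are the constants $p(c|j)$, whose product is $P(s)$. Summing the remaining factors in reverse order gives at most one.

(iii) Generate each node from its own independent seed. If $a$ opens $c$, then $D_i\setminus F$ is clamped, so $X_{D_i}$ depends only on the seeds of $F\subseteq B$. It equals $x$ with probability $\prod_{j\in F}p(c|j)$. ∎

### A.2 Gaussian Comparison Bounds

**Lemma 6.** *Let $\xi_1,\dots,\xi_k$ be martingale differences on a finite probability space, with $|\xi_i|\le\beta$ and conditional variances $v_i$. Put $M=\sum_i\xi_i$ and $V=\sum_iv_i$.*

*(i) If $v_i\le e_i$ for constants with $\mathcal E=\sum_ie_i\le1$, then $\mathbb E\,|\prod_i(1+\xi_i)-1-M|\le2\mathcal E$.*

*(ii) For $u\in\mathbb R$ and $\sigma\ge0$,*
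$$\mathbb E|u+M|-\mathbb E|u+\sigma G|\le\big(\mathbb E(V-\sigma^2)_++2\beta\sqrt{\mathbb EV}\big)^{1/2},$$
$$\mathbb E|u+\sigma G|-\mathbb E|u+M|\le\big(\mathbb E(\sigma^2-V)_++2\beta\sqrt{\mathbb EV}\big)^{1/2}.$$

*Proof.* (i) The partial products $L_i$ have mean one, so $\mathbb E(L_i-1)^2\le e^{\mathcal E}-1\le2\mathcal E$. The sum $L_k-1-M=\sum_i(L_{i-1}-1)\xi_i$ has orthogonal terms, and hence second moment at most $2\mathcal E^2$.

(ii) We use Skorokhod's theorem (Billingsley, 1995, Theorem 37.6). For a bounded centered $\xi$ and a Brownian motion $W$, there is a stopping time $T$ with $W_T\sim\xi$, $\mathbb ET=\mathbb E\xi^2$ and $\mathbb ET^2\le4\mathbb E\xi^4$.

Apply it successively to the conditional laws of the $\xi_i$. After each step, use independent randomness to draw the rest of that step's information given $\xi_i$. Then $M=W_T$ with $T=\sum_iT_i$, and the $T_i-v_i$ are martingale differences. Hence $\mathbb E(T-V)^2\le4\beta^2\mathbb EV$.

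Let $T'=\max\{T,\sigma^2\}$. By optional stopping, $\mathbb E|u+W_{T'}|$ is at least both $\mathbb E|u+W_T|$ and $\mathbb E|u+W_{\sigma^2}|$. Wald's identity gives
$$\mathbb E(W_{T'}-W_{\sigma^2})^2=\mathbb E(T-\sigma^2)_+,\qquad \mathbb E(W_{T'}-W_T)^2=\mathbb E(\sigma^2-T)_+.$$
Both claims follow from Cauchy–Schwarz. ∎

Fix $h:[K]\to\mathbb R$ with mean zero and variance one under the uniform law. A *two-layer model* consists of independent uniform roots $z$ and leaves whose parents are roots. Leaf $i$ has kernel $(1+b_i(z)h(y))/K$.

**Lemma 7.** *For a two-layer model $P$, let $\sigma^2=\max_z\sum_ib_i(z)^2$ and $\beta=\max_{i,z}|b_i(z)|$. If $\sigma\le1$ and $Q$ is uniform, then*
$$\big|\Delta(P,Q)-\sigma/\sqrt{2\pi}\big|\le\sigma^2+C\sqrt{\beta\sigma}.$$

*Proof.* Freeing a root averages the distance over its values, and clamping a leaf discards a coordinate. So the maximum is attained with all roots clamped and all leaves free. For each $z$, the distance is $\frac12\mathbb E_Q|\prod_i(1+b_i(z)h(X_i))-1|$. Apply both parts of Lemma 6 with the deterministic variance $V=\sum_ib_i(z)^2$, and maximize over $z$. ∎

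### A.3 Proof of Theorem 1

The chain rule, Lemma 5(ii) and Pinsker's inequality give
$$2\Delta(P,\hat P)^2\le\max_a\mathrm{KL}(P_a\|\hat P_a)\le\sum_sP(s)\,\mathrm{KL}(p_s\|\hat p_s).$$
We bound each term by the standard analysis of the add-one estimator. For $Z\sim\mathrm{Bin}(k,p)$ we have $p\,\mathbb E[1/(Z+1)]\le1/(k+1)$. Since $\mathrm{KL}\le\chi^2$,
$$\mathbb E[\mathrm{KL}(p_s\|\hat p_s)\mid N_s]\le\sum_yp_s(y)\frac{N_s+K}{N_s+1}-1=\frac{K-1}{N_s+1}.$$
By Lemma 5(iii), $N_s\sim\mathrm{Bin}(m_s,P(s))$ for some $m_s\ge\kappa N/2$. The same binomial inequality bounds the expected contribution of $s$ by $2K/(\kappa N)$. There are at most $\Lambda n/K$ contexts, which proves the stated bound.

For $N=Cn/\gamma^2$, Markov's inequality makes both estimation errors smaller than $\gamma/4$ with probability at least $0.9$. Line 5 is then correct by the triangle inequality. ∎

### A.4 Proof of Theorem 2

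If $\tau=0$, the kernels agree wherever $P(s)>0$, and so $\Delta=0$. Assume $\tau>0$.

**Step 1: From cells to kernels.** For the upper bound we may assume $\tau\le1/2$. Write $\phi=\phi_\tau$ and $\delta_s=Q(s)-P(s)$. We claim that
$$P(s)\sum_y\phi\big(p_s(y),q_s(y)-p_s(y)\big)\le16\sum_y\phi\big(P(s,y),\delta_{s,y}\big)+16\,\phi\big(P(s),\delta_s\big).\tag{1}$$
Suppose first that $Q(s)\ge P(s)/2$. The identity $Q(s)(q_s(y)-p_s(y))=\delta_{s,y}-p_s(y)\delta_s$ gives
$$P(s)|q_s(y)-p_s(y)|\le4\max\{|\delta_{s,y}|,\,p_s(y)|\delta_s|\}.$$
Then (1) follows from $\phi(\lambda\alpha,\lambda\delta)=\lambda\phi(\alpha,\delta)$ and $\phi(\alpha,4\delta)\le16\phi(\alpha,\delta)$.

Otherwise $|\delta_s|>P(s)/2\ge\tau P(s)$, so $\phi(P(s),\delta_s)\ge P(s)/(2\tau)$. The left side of (1) is at most $2P(s)/\tau$, and the claim holds again.

Call $y$ *large* for $s$ if $|q_s(y)-p_s(y)|>\tau p_s(y)$, and *small* otherwise. With $0/0=0$, put
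$$A_1=\sum_sP(s)\sum_{y\text{ large}}|q_s(y)-p_s(y)|,\qquad A_2=\sum_sP(s)\sum_{y\text{ small}}\frac{(q_s(y)-p_s(y))^2}{p_s(y)}.$$
If $F=\{i\}$, then $\delta_s=0$. Otherwise $(P(s),\delta_s)=(P(c|j),\delta_{c|j})$ for $j=\max(F\setminus\{i\})$, and each cell arises in this way at most $\Lambda$ times. Summing (1) gives
$$A_1/\tau+A_2/\tau^2\le16(\Lambda+1).$$

**Step 2: Upper bound.** Fix $a$. Under $P_a$, let $\xi_i=q_s(X_i)/p_s(X_i)-1$ at the context visited by the free node $i$. Let $\xi_i'$ equal $\xi_i$ if $X_i$ is small, and zero otherwise.

We have $(1-uv)_+\le(1-u)_++(1-v)_+$ for $u,v\ge0$, and $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. Therefore
$$\mathrm{TV}(P_a,Q_a)=\mathbb E\Big(1-\prod_i(1+\xi_i)\Big)_+\le\mathbb E\sum_i|\xi_i-\xi_i'|+\mathbb E\Big|\sum_i\xi_i'\Big|+\mathbb E\sum_i\xi_i'^2.$$
By Lemma 5(ii), the first term is at most $A_1$ and the last is at most $A_2$.

The conditional mean of $\xi_i'$ is $-\sum_{y\text{ large}}(q_s(y)-p_s(y))$. Splitting $\sum_i\xi_i'$ into these means and a martingale bounds the middle term by $A_1+\sqrt{A_2}$. Hence $\Delta\le2A_1+\sqrt{A_2}+A_2\le C\tau$.

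**Step 3: Lower bound.** Let $\theta_c=\min\{1,|\delta_c|/(\tau P(c))\}$, with $\theta_c=1$ if $P(c)=0$. Since $\Phi(\tau)=1$,
$$\sum_c|\delta_c|\theta_c=\tau,\qquad\sum_cP(c)\theta_c^2\le1.$$
In each block, select one cell that maximizes $|\delta_c|\theta_c$. Let $R\ge\tau/\Lambda$ be the sum of these values, and let $R_a$ be the sum over the selected cells that $a$ opens. Since $0\le R_a\le R$ and $\mathbb E_\nu R_a\ge\kappa R$,
$$\mathbb E_\nu\min\{1,R_a\}\ge\kappa\min\{1,R\}.\tag{2}$$

Fix $a$, and restrict sums to the selected cells that it opens. For $\lambda\in[0,1/2]$, define
$$Z=\exp\Big(\mathrm i\lambda\sum_c\mathrm{sgn}(\delta_c)\theta_cY_c\Big).$$
By Lemma 5(iii), the mean of $Z$ under either model is a product of factors $\psi(\alpha,u)=1-\alpha+\alpha e^{\mathrm iu}$. For $|u|\le1/2$ these have positive real part, and
$$1-\alpha u^2\le|\psi|^2\le1,\qquad\partial_\alpha\arg\psi=\frac{\sin u}{|\psi|^2}.$$
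Thus $|\mathbb E_{P_a}Z|^2\ge3/4$.

Let $\omega(\lambda)$ be the sum of the arguments of the factors under $Q_a$ minus their sum under $P_a$. It is continuous, $\omega(0)=0$, and $\omega(1/2)\ge\sum_c|\delta_c|\sin(\theta_c/2)\ge R_a/4$. Choose $\lambda$ with $\omega(\lambda)=\min\{1,R_a\}/4$. Then
$$2\,\mathrm{TV}(P_a,Q_a)\ge|\mathbb E_{P_a}Z-\mathbb E_{Q_a}Z|\ge|\mathbb E_{P_a}Z|\sin\omega(\lambda)\ge\tfrac1{10}\min\{1,R_a\}.$$
Averaging over $a$ and using (2) completes the proof. ∎

### A.5 Proof of Corollary 2.1

**Part 1.** Use Theorem 1 to make the two estimation errors sum to at most $\varepsilon_2/\rho_0$. Apply Theorem 2 to $(\hat P,\hat Q)$. The resulting $\hat\tau$ is at most $\varepsilon_2/(4C_0)$ if $\Delta\le\varepsilon_1$, and at least $\varepsilon_2/(2C_0)$ if $\Delta\ge\varepsilon_2$. One evaluation of $\Phi$ at $\varepsilon_2/(3C_0)$ separates these cases.

**Part 2.** By symmetry of $\Delta$, suppose that $P(c)\ge\alpha$ for all $c$. Every term of $\Phi(\tau)$ is at most one, which forces $|\delta_c|\le\tau$. Each term therefore lies between $\delta_c^2/\tau^2$ and $\delta_c^2/(\alpha\tau^2)$. Hence
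$$\|\delta\|_2\le\tau\le\|\delta\|_2/\sqrt\alpha.\tag{3}$$
With $u=\sqrt\alpha\,\varepsilon_2/C_0$, it suffices to separate $\|\delta\|_2\le u/8$ from $\|\delta\|_2\ge u$.

Run the design twice. Averaging the indicators $Y_c$ gives independent unbiased estimates $\hat\delta_c$ and $\hat\delta_c'$ with variances at most $C/N$. The statistic $\sum_c\hat\delta_c\hat\delta_c'$ has mean $\|\delta\|_2^2$. Different blocks contribute independently, and each contributes at most $\Lambda$ terms. So the variance is at most $C(n/N^2+\|\delta\|_2^2/N)$. For $N=C\sqrt n/u^2$, comparing the statistic with $u^2/2$ succeeds by Chebyshev's inequality. ∎

### A.6 Proof of Theorem 3: Upper Bounds

The upper bounds in parts 2 and 3 follow from Theorem 1. Now let $\rho>\rho_*:=K^{d/2}$.

**Preliminaries.** Write the kernel of node $i$ at parent values $x$ as $(1+\xi_i(x,y))/K$, and set
$$g_i(x)=\frac1K\sum_y\xi_i(x,y)^2,\quad e_i=\sum_xg_i(x),\quad I_j=\sum_{i:\,j\in\mathrm{pa}(i)}e_i,\quad\mathcal E=\sum_ie_i.$$
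Here $\mathcal E=K\|\delta\|_2^2$. By Theorem 2 and (3), with the uniform model in the first position, there is $C_1\ge1$ such that $\Delta\le\varepsilon$ implies $\mathcal E\le C_1\varepsilon^2$ for small $\varepsilon$. Let $\eta\in(0,1)$ be a small constant.

**Step 1: A proxy for the distance.** Suppose that $\mathcal E\le4C_1\varepsilon^2$, and that the node sets $S'\subseteq S$ satisfy
$$\mathrm{pa}(S')\subseteq S,\qquad\sum_{i\in S\setminus S'}e_i\le C\eta\varepsilon^2,\qquad e_j,I_j\le2\eta\varepsilon^2\ \text{ for }j\notin S.\tag{4}$$
For $x\in[K]^S$, define
$$v(x)=\sum_{i\notin S}\mathbb E[g_i(X_{\mathrm{pa}(i)})\mid X_S=x],\qquad H_a(x)=\sum_{i\in S':\,a_i=*}\xi_i(x_{\mathrm{pa}(i)},x_i),$$
where $X$ is uniform in the definition of $v$. Let
$$\Gamma=\tfrac12\max_a\mathbb E_{Q_a}\big|H_a(X_S)+\sqrt{v(X_S)}\,G\big|.$$
Only $a_S$ affects this maximum. We claim that
$$\Gamma-C(\eta^{1/4}+\varepsilon)\varepsilon\le\Delta\le\rho_*\Gamma+C(\eta^{1/4}+\varepsilon)\varepsilon.\tag{5}$$

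Under $Q_a$, the likelihood ratio of $P_a$ is $\prod_i(1+\xi_i)$ over the free nodes. By Lemma 6(i), $\mathrm{TV}(P_a,Q_a)$ is within $\mathcal E$ of $\frac12\mathbb E|\sum_i\xi_i|$. By orthogonality, removing the terms in $S\setminus S'$ changes this by at most $C\sqrt\eta\,\varepsilon$. What remains is $H_a(X_S)+M$, where $M$ sums over the free nodes outside $S$.

Condition on $X_S$. The other free nodes remain independent and uniform. So $M$ is a martingale with increments at most $\sqrt{2K\eta}\,\varepsilon$ in absolute value, and with total conditional variance
$$V=\sum_{i\notin S:\,a_i=*}g_i(X_{\mathrm{pa}(i)})\le\mathcal E.$$

*Upper inequality.* Every parent configuration consistent with $X_S$ has weight at least $K^{-d}$ in $v(X_S)$. Hence $V\le\rho_*^2v(X_S)$ for every $a$. Apply Lemma 6(ii) with $\sigma^2=\rho_*^2v(X_S)$. Then use
$$\mathbb E|u+\rho_*\sqrt v\,G|=\rho_*\mathbb E|u/\rho_*+\sqrt v\,G|\le\rho_*\mathbb E|u+\sqrt v\,G|,$$
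which holds because $u\mapsto\mathbb E|u+\sqrt v\,G|$ is even and convex.

*Lower inequality.* Choose $a_S$ to attain $\Gamma$, and leave all other nodes free. Then $\mathbb E[V\mid X_S]=v(X_S)$. Changing $X_j$ changes $V$ by at most $I_j$, so the Efron–Stein inequality gives
$$\mathrm{Var}(V\mid X_S)\le\sum_{j\notin S}I_j^2\le2\eta\varepsilon^2\cdot d\mathcal E.$$
Lemma 6(ii) with $\sigma^2=v(X_S)$ completes the proof of (5).

**Step 2: Finding the sets.** Let $N=A\sqrt n/\varepsilon^2$, where the constant $A$ is chosen last. Two runs of the design give independent unbiased estimates $\hat\xi$ and $\hat\xi'$. Put
$$\hat g_i(x)=\frac1K\sum_y\hat\xi_i(x,y)\hat\xi_i'(x,y).$$
These estimates are unbiased, and they are independent across $(i,x)$ by Lemma 5(iii). Their variances sum to at most
$$w=C(n/N^2+\mathcal E/N)\le C(\varepsilon^4+\varepsilon^2\mathcal E)/A.$$
Form $\hat e_i$, $\hat I_j$ and $\hat{\mathcal E}$ by summation, and reject if $\hat{\mathcal E}>2C_1\varepsilon^2$. If $\mathcal E>4C_1\varepsilon^2$, this rejection is correct, and it occurs with probability at least $0.9$ for large $A$. Assume from now on that $\mathcal E\le4C_1\varepsilon^2$.

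The variances of all the $\hat e_i$, $\hat I_j$ and $\hat{\mathcal E}$ sum to at most $(d+2)w$. So for any constant $\zeta\le\eta/2$ and large $A$, all these estimates are simultaneously accurate to $\zeta\varepsilon^2$ with probability at least $0.9$. On this event, no model with $\Delta\le\varepsilon$ has been rejected. Define
$$S_0=\{j:\max\{\hat e_j,\hat I_j\}>\eta\varepsilon^2\},\qquad S_{k+1}=S_k\cup\mathrm{pa}(S_k),\qquad0\le k<k_0=\lceil1/\eta\rceil.$$
These sets have size at most $s_0=(C/\eta)(d+1)^{k_0}$, and the tester stops if they do not. Take $\zeta=\eta/(2s_0)$.

The sets $S_{k+1}\setminus S_k$ are disjoint, so on one of them $\sum_ie_i\le\eta\mathcal E$. Choose $k$ to minimize the estimated sum. Then $S'=S_k$ and $S=S_{k+1}$ satisfy (4).

**Step 3: Estimating the proxy.** Repeat the design with fresh samples. Each $v(x)$ is a combination of the $g_i$ with weights in $[0,1]$, so its estimate has variance at most $w$. There are at most $K^{s_0}$ such values. The functions $H_a$ involve a bounded number of entries of $\xi$, each estimated with variance at most $C/N$.

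Thus, for large $A$ and with probability at least $0.9$, every $v(x)$ is accurate to $\eta^2\varepsilon^2$ and every $H_a(x)$ is accurate to $\eta\varepsilon$. Truncate the estimates of $v$ at zero. The plug-in value then satisfies $|\hat\Gamma-\Gamma|\le\eta\varepsilon$, and it can be evaluated to accuracy $\eta\varepsilon$ in constant time.

**Conclusion.** Accept if and only if $\hat\Gamma\le(\rho^{-1}+\rho_*^{-1})\varepsilon/2$. By (5), this decision is correct once $\eta$ and $\varepsilon_0$ are small relative to $\rho_*^{-1}-\rho^{-1}$. The tester succeeds with probability at least $0.8$. ∎

### A.7 Proof of Theorem 3: Lower Bounds

**Preliminaries.** All instances are two-layer models, padded with isolated roots. A *table* for a leaf contains $N$ independent draws from its kernel at each parent configuration. The tables suffice to answer any $N$ adaptive queries. It is therefore enough to find two priors on a common graph with the following properties:

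- With probability $1-o(1)$, the first gives $\Delta\le\varepsilon/\rho$ and the second gives $\Delta\ge\varepsilon$.
- The two induced laws of the tables are within $0.1$ in total variation.

Densities below are taken relative to uniform tables.

**Part 1.** This is the usual bound for product distributions (Canonne et al., 2017). Take $n$ leaves without parents. Compare $Q$ with the prior that has independent uniform signs $b_i=\pm b$, where $b=2\varepsilon\sqrt{2\pi/n}$. Lemma 7 gives $\Delta\ge\varepsilon$, while
$$1+\chi^2=\Big(\frac{(1+b^2)^N+(1-b^2)^N}2\Big)^n\le\cosh(Nb^2)^n\le e^{nN^2b^4/2}.$$
Hence $N^*\gtrsim\sqrt n/\varepsilon^2$.

**Part 2.** We use moment matching (Lepski et al., 1999), with interpolation at squares as in Špalek (2008).

*The priors.* Take $m=\lfloor n/(d+1)\rfloor$ leaves, each with $d$ private parents, and let $L=K^d$. The biases of leaf $i$ form a vector $b\,w_i\in\mathbb R^L$, so
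$$\sigma^2=b^2\sum_i\|w_i\|_\infty^2.$$
Let $\mu_0$ be uniform on $\{\pm1\}^L$. Let $\mu_1$ be uniform on the coordinate vectors multiplied by $\pm\sqrt L$. Both laws are symmetric and have identity covariance.

Let $J=\lceil\log_2m\rceil$ and let $A>1$ be a large constant. Put $u_0=1$ and $u_j=Aj^2$ for $1\le j\le J$. Let $\mathcal L_1,\dots,\mathcal L_J$ be the Lagrange basis at $u_1,\dots,u_J$. Set $\pi_0=1$ and $\pi_j=-\mathcal L_j(1)/u_j^2$. Interpolating $u^{k-2}$ gives
$$\sum_{j=0}^J\pi_ju_j^k=0,\qquad2\le k\le J+1.\tag{6}$$
Moreover,
$$|\mathcal L_j(1)|\le\prod_{i\in[J]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac{2(J!)^2}{(J-j)!\,(J+j)!}\le2,$$
and so $\sum_{j\ge1}|\pi_j|u_j\le4/A$.

For $t\in\{0,1\}$, define $\Pi_t$ as follows. Draw $j$ with probability proportional to $|\pi_j|$. Output $\sqrt{u_j}$ times a draw from $\mu_t$ if $\pi_j>0$, and from $\mu_{1-t}$ otherwise. Under prior $t$, the $w_i$ are independent with law $\Pi_t$.

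For a homogeneous polynomial $f$ of degree $k$, the difference $(\Pi_1-\Pi_0)f$ is proportional to
$$\Big(\sum_j\pi_ju_j^{k/2}\Big)\,(\mu_1-\mu_0)f.$$
The second factor vanishes if $k$ is odd or $k\le2$. The first vanishes for the other $k\le2J$, by (6). So the priors agree on all moments of degree at most $2J$.

*Separation.* We have
$$\mathbb E_{\Pi_0}\|w\|_\infty^2\le1+\frac{4L}A,\qquad\frac{L}{1+4/A}\le\mathbb E_{\Pi_1}\|w\|_\infty^2\le L+\frac{4L}A.$$
Also $\|w\|_\infty^2\le LAJ^2$, so by Hoeffding's inequality the averages over the leaves concentrate. Set $b\sqrt{mL}=(1+\eta)\sqrt{2\pi}\,\varepsilon$, which makes the largest bias $o(\varepsilon)$. Since $\rho<\sqrt L$, Lemma 7 gives the required separation when $\eta$ is small, $A$ is large, $\varepsilon$ is small and $n$ is large.

*Indistinguishability.* One table has density $\prod_{x,t}(1+bw_xh(y_{x,t}))$. Expand it in the orthonormal products of the $h(y_{x,t})$. Terms of degree at most $2J$ have equal coefficients under the two priors. So the squared $L^2$ distance between the two mixtures is at most
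$$4\sum_{k>2J}\binom{LN}{k}(b^2LAJ^2)^k\le4\sum_{k>2J}\Big(\frac{eL^2AJ^2Nb^2}{k}\Big)^k.$$
If $N\le1/(2eL^2AJb^2)$, this is at most $\frac43\,16^{-J}$. The total variation distance is then at most $4^{-J}\le m^{-2}$ for one table, and at most $1/m$ for all tables. Hence $N^*\gtrsim1/(Jb^2)\asymp n/(\varepsilon^2\log n)$.

**Part 3.** Here $d\ge2$. We compare planted and random constraints, as in streaming lower bounds for Max-Cut (Kapralov et al., 2015).

*The priors.* Identify $[K]$ with $\mathbb Z_K$. Take $d$ groups of $v$ roots and $m=Dv$ leaves, where $D$ is a large constant and $v=\lfloor n/(d+D)\rfloor$. Each leaf has one parent in each group.

The subgroup $\{(y,\dots,y)\}$ has $L=K^{d-1}$ cosets in $\mathbb Z_K^d$. Label leaf $i$ with a coset $J_i$, and put
$$b_i(z)=b\,\mathbf 1\{z_{\mathrm{pa}(i)}\in J_i\},\qquad b\sqrt m=(1+\eta)\sqrt{2\pi}\,\varepsilon.$$
Under the first prior, the labels are independent and uniform. Under the second, $z^*$ is uniform and $J_i$ is the coset of $z^*_{\mathrm{pa}(i)}$.

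*Separation.* The second prior gives $\sigma^2=mb^2$. Under the first, on any graph, $\sigma^2\le(1/L+\eta)mb^2$ except with probability $K^{dv}e^{-2\eta^2m}$. This probability is $o(1)$ for $D\ge d\eta^{-2}\log K$. Since $\rho<\sqrt L$, Lemma 7 gives the separation for small $\eta$ and $\varepsilon$, and large $n$.

*Indistinguishability.* Let $R_J$ be the density of one table with label $J$, and let $\bar R$ be the average of these densities. By symmetry, $\Psi(J,J')=\mathbb E[R_JR_{J'}/\bar R]$ depends only on whether $J=J'$. Its average over $J'$ is one. Therefore
$$\Psi(J,J')=1+\lambda\,(L\,\mathbf 1\{J=J'\}-1)$$
for some $\lambda$. Since $|R_J-\bar R|\le L\bar R$ and $\mathbb ER_J^2=(1+b^2)^{KN}$,
$$0\le(L-1)\lambda=\mathbb E\frac{(R_J-\bar R)^2}{\bar R}\le L\,\mathbb E|R_J-\bar R|\le2L\sqrt{e^{KNb^2}-1}.\tag{7}$$
For independent uniform $z,z'$, the $\chi^2$ divergence of the second law from the first satisfies
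$$1+\chi^2=\mathbb E_{z,z'}\prod_i\Big[1+\lambda\big(L\,\mathbf 1\{z-z'\text{ is constant on }\mathrm{pa}(i)\}-1\big)\Big].$$

Now choose all parents independently and uniformly within their groups. Let $(1+\varphi_k(y))/K$ be the fraction of group $k$ on which $z-z'$ equals $y$. Given $z$ and $z'$, the factors above are independent and nonnegative, with mean
$$1+\lambda\Big(\frac1K\sum_y\prod_{k=1}^d(1+\varphi_k(y))-1\Big)\le1+C\lambda\sum_{k,y}\varphi_k(y)^2.$$
The inequality uses $\sum_y\varphi_k(y)=0$, which removes the linear terms, and $|\varphi_k|\le K$. Hence
$$\mathbb E_{\rm graph}(1+\chi^2)\le\mathbb E\exp\Big(C\lambda D\sum_{k,y}v\,\varphi_k(y)^2\Big).$$
Hoeffding's inequality gives $\Pr(v\varphi_k(y)^2>t)\le2e^{-2t/K^2}$. So the right side tends to one as $\lambda\to0$, uniformly in $v$.

By (7), if $Nb^2$ is below a small constant, some graph has $\chi^2\le0.01$. Hence $N^*\gtrsim b^{-2}\asymp n/\varepsilon^2$. ∎

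### A.8 Proof of Corollary 3.1

The upper bound is Theorem 1. For the lower bound, put
$$u=\varepsilon_1-\frac{\gamma}{\rho-1}\in[0,\tfrac12],\qquad\varepsilon=\frac{\rho\gamma}{(\rho-1)(1-u)}\asymp\gamma.$$
Take the instances of Theorem 3, part 3, and add two isolated nodes supported on two symbols, which we call $0$ and $1$. Give them the laws $(\mathrm{Ber}(u),0)$ in the unknown model and $(0,\mathrm{Ber}(u))$ in the reference model.

Clamping an isolated node cannot increase the distance. When both are free, the two laws overlap only at $(0,0)$, where each has mass $1-u$. The new distance is therefore exactly $u+(1-u)\Delta$.

This map sends $\varepsilon/\rho$ to $\varepsilon_1$ and $\varepsilon$ to $\varepsilon_2$, so $\Omega(n/\varepsilon^2)=\Omega(n/\gamma^2)$ samples are needed. A two-sample tester also solves the one-sample problem, so the bound holds for both. ∎

### A.9 Proof of Theorem 4

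Consider instances with $m$ Boolean constraints of arity at most $d$. For every $\eta>0$, it is NP-hard to distinguish optimum at least $(1-\eta)m$ from optimum at most $(s+\eta)m$. This holds with $s=1/2$ (Håstad, 2001) and with $s=2d/2^d$ (Chan, 2016), for all $d\ge3$. Take the smaller value of $s$, so that $\rho^2s<1$. Replicate the constraints if needed to make $m$ large.

Create one root per variable and one leaf per constraint. Let $h$ take the values $\pm1$, and set
$$b_i(z)=b\,\mathbf 1\{z\text{ satisfies constraint }i\}.$$
Here $b$ is a dyadic rational with $b\sqrt m/(\sqrt{2\pi}\,\varepsilon)\in[1+2\eta,1+3\eta]$. Then $\sigma^2$ equals $b^2$ times the optimum.

For small $\eta$ and $\varepsilon$, Lemma 7 gives $\Delta\ge\varepsilon$ in the first case and $\Delta\le\varepsilon/\rho$ in the second. Samples under any intervention can be generated in polynomial time. A polynomial-time tester would therefore put NP in BPP. ∎
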